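# Large Deviations from Gaussian Equivalence in Self-Attention: The Exact Cost of an Attention Sink

Claude

*Autonomous unpublished manuscript*

## Abstract

At random initialization, the singular values of a softmax attention matrix have the same limiting distribution as those of a linear Gaussian model. We determine how likely this equivalence is to fail, and how it fails. For context length $\ell$ and proportional head dimension $p$, we prove a full large deviation principle with speed $\sqrt{\ell p}\,\log\ell$ and an explicit rate function. The rate is finite only on free multiplicative convolutions of the typical law. Conditionally on such a deviation, a single key becomes an attention sink. Without the softmax normalizer the speed is $\ell\log^2\ell$, and for the linear model it is $\ell^2$. Gaussian equivalence therefore does not extend to rare events. We also obtain a staircase rate function for the largest singular value. Finally, we show that the equivalence holds simultaneously on any fixed family of $\exp(o(\ell\log^2\ell))$ orthonormal inputs, and we construct families showing that this size is optimal.

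## 1 Introduction

Gaussian equivalence replaces a nonlinear random matrix by a linear one with the same asymptotic spectrum. Hayase, Collins and Karakida (2026) established this principle for softmax attention with orthonormal inputs and fixed inverse temperature $\beta$. They first replace the row normalizers by a constant and then linearize the exponential. Neither step changes the limiting law $\nu_\infty$ of the squared singular values. They also show that the largest singular value tends to one.

These results concern one input and a typical draw of the weights. Since one draw of the weights must serve many inputs, two strengthenings are natural. How small is the probability that the equivalence fails? On how many inputs does it hold at once? The linear model suggests a failure probability of $\exp(-c\ell^2)$, and hence uniformity over $\exp(o(\ell^2))$ inputs.

We show that both predictions are false and find the correct answers. The spectrum lies at Kolmogorov distance at least $\varepsilon$ from $\nu_\infty$ with probability
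$$
\exp\Big(-(1+o(1))\,\beta^{-1}\sqrt{\varepsilon\ell p}\,\log\ell\Big).
$$
This follows from a full large deviation principle (Theorem 3.1 and Corollary 3.3). The threshold for the number of inputs lies on a different scale, $\exp(\Theta(\ell\log^2\ell))$ (Theorem 3.5).

The mechanism is specific to softmax. A change in one column has rank one, so it cannot move the bulk spectrum of an entrywise model. Under softmax, one column can change the normalizers of $m$ rows, which is a perturbation of rank $m$. A key of length $b\gg\sqrt p$ costs about $b^2/2$ in log-probability. Giving it a score of $\beta^{-1}\log\ell$ against $m$ queries costs a further $mp\log^2\ell/(2\beta^2b^2)$. The minimum over $b$ is $\beta^{-1}\sqrt{mp}\log\ell$. We prove that no other mechanism is cheaper.

### 1.1 Related Work

**Spectral analysis of attention.** Nait Saada, Naderi and Tanner (2025) related the spectral gap of attention to rank collapse, and Hayase, Collins and Karakida (2026) identified the bulk law. Jerschow (2026) proved that there are no outliers beyond the Perron mode. Hayase and Karakida (2026) extended the equivalence to several heads. Li and Yao (2026) studied structured scores that produce many singular values near one. The three papers on the Gaussian model prove limits almost surely or in probability, using control of all normalizers at once. Such control fails with probability at least $\exp(-O(\log^2\ell))$, so it cannot reach the bulk probabilities considered here. To our knowledge, no large deviation principle for the attention spectrum was known.

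**Large deviations of spectra.** Bordenave and Caputo (2014) found a rate function that is finite only on additive free convolutions, for Wigner matrices with stretched-exponential entries. Groux (2017) treated sample covariance matrices, and Augeri (2020) developed a general approach through concentration. Theorem 3.2 follows their picture of a typical matrix plus a sparse perturbation. Theorem 3.1 has a different form: its deviations are multiplicative, and its square-root cost comes from the dependence among the scores.

**Borrowed methods.** Using Gaussian isoperimetry for sharp large deviations goes back to work of Borell and of Ledoux (1990) on Wiener chaos. In the supplement we condition on the keys and replace rows by Gaussian ones. That step follows Hayase and Karakida (2026), and its covariance formula also appears in Jerschow (2026). The term *attention sink* is from Xiao et al. (2024).

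## 2 Preliminaries

An *input* is a deterministic $X\in\mathbb R^{\ell\times d}$ with $XX^\top=\mathrm{Id}$. Let $W^Q,W^K\in\mathbb R^{d\times p}$ and $W\in\mathbb R^{\ell\times\ell}$ have independent $\mathcal N(0,1)$ entries. We fix $\beta>0$, write $L=\log\ell$, and let $\ell\to\infty$ with
$$
\ell/d\to\gamma\in(0,1],\qquad p/d\to\psi\in(0,\infty).
$$
The matrices $Q=XW^Q$ and $K=XW^K$ are independent and standard Gaussian. Their rows are the queries $q_i$ and the keys $k_j$. Set
$$
S=\frac{QK^\top}{\sqrt p},\qquad Y_{ij}=\frac{e^{\beta S_{ij}-\beta^2/2}}{\sqrt\ell},\qquad z_i=\frac1{\sqrt\ell}\sum_jY_{ij}.
$$
The attention matrix $A=A(X)=\operatorname{softmax}(\beta S)$ satisfies $\sqrt\ell A=\operatorname{diag}(1/z_i)\,Y$. With $\theta_1=e^{\beta^2}-1$ and $\theta_2=\beta^2$, its Gaussian equivalent is
$$
Y_{\rm lin}=\big(\sqrt{\theta_2}\,S+\sqrt{\theta_1-\theta_2}\,W\big)/\sqrt\ell .
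$$
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $|\cdot|$ for the Euclidean norm.

**Definition 2.1.** For an $\ell\times\ell$ matrix $M$, let $\nu_M=\ell^{-1}\sum_i\delta_{s_i(M)^2}$. Let $\mathcal P$ be the compact space of probability measures on $[0,\infty]$ with the weak topology, and put
$$
\operatorname{dist}(\mu,\mu')=\sup_{1\le t\le2}\Big|\int\log\frac{t+x}{1+x}\,d(\mu-\mu')(x)\Big| .
$$

These test functions are equicontinuous on $[0,\infty]$ and determine the Stieltjes transform, so $\operatorname{dist}$ metrizes $\mathcal P$. We have
$$
\operatorname{dist}(\nu_M,\nu_{M'})\le\frac{\operatorname{rank}(M-M')}{\ell},\qquad
\operatorname{dist}(\nu_M,\nu_{M'})\le\frac{2\|M-M'\|_*}{\ell}\le\frac{2\|M-M'\|_F}{\sqrt\ell}. \tag{2.1}
$$
The first bound follows from interlacing, which gives the same bound for the Kolmogorov distance. The second holds because, for $t\ge1$, the gradient of
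$$
\Phi_t(M)=\ell^{-1}\log\det(t+M^\top M)
$$
has operator norm at most $1/\ell$.

**Free convolutions.** The law of $Y_{\rm lin}$ is invariant under left and right orthogonal multiplication. Its norm is bounded with probability tending to one, and $\nu_{Y_{\rm lin}}\to\nu_\infty$. Let $B$ be deterministic with $\|B\|=O(1)$ and $\nu_B\to\sigma$. Asymptotic freeness (Voiculescu, 1991; Collins and Śniady, 2006; Benaych-Georges, 2009) gives
$$
\nu_{BY_{\rm lin}}\to\sigma\boxtimes\nu_\infty,\qquad \nu_{B+Y_{\rm lin}}\to\sigma\boxplus_s\nu_\infty\qquad\text{in probability}. \tag{2.2}
$$
To form $\boxplus_s$, one passes to the symmetric laws of $\pm\sqrt x$, takes their free additive convolution, and squares. Lemma A.1 extends $\sigma\mapsto\sigma\boxplus_s\nu_\infty$ continuously to $\mathcal P$.

The moments of both convolutions are polynomials in the moments $m_k(\sigma)$. Moreover, $m_k(\sigma\boxtimes\nu_\infty)$ equals $\theta_1^km_k(\sigma)$ plus a polynomial in the lower moments (Nica and Speicher, 2006, Lecture 14). Hence $\rho\mapsto\rho\boxtimes\nu_\infty$ is a homeomorphism from $\mathcal P([0,1])$ onto its image.

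Since $\theta_1>\theta_2$, the symmetrization of $\nu_\infty$ has a nondegenerate semicircular free summand. Thus $\nu_\infty$ has no atoms (Biane, 1997), and
$$
\operatorname{KS}(\mu)=\sup_x\big|\mu([0,x])-\nu_\infty([0,x])\big|
$$
is continuous on $\mathcal P$.

**Gaussian tools.** We use the Gaussian Poincaré and concentration inequalities, together with the following two facts.

- If a closed set has standard Gaussian measure at least $1/2$, its closed $R$-neighborhood has measure at least $1-e^{-R^2/2}$ (isoperimetry; Ledoux, 2001).
- For $b\ge h$, all singular values of a $b\times h$ standard Gaussian matrix are within $\sqrt h+t$ of $\sqrt b$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

## 3 Large Deviations

A sequence $\xi_\ell$ satisfies a *large deviation principle* (LDP) with speed $v_\ell$ and rate $\mathcal I$ if $\mathcal I$ is lower semicontinuous and, for all closed $F$ and open $O$,
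$$
\limsup v_\ell^{-1}\log\mathbb P(\xi_\ell\in F)\le-\inf_F\mathcal I,\qquad
\liminf v_\ell^{-1}\log\mathbb P(\xi_\ell\in O)\ge-\inf_O\mathcal I .
$$

*Table 1: Three models with the same limit $\nu_\infty$ and different large deviations.*

| Model | $-\log\mathbb P(\operatorname{KS}\ge\varepsilon)$, to leading order | Event attaining it |
|---|---|---|
| $\sqrt\ell A$ | $\beta^{-1}\sqrt{\varepsilon\ell p}\,\log\ell$ | One key captures $\varepsilon\ell$ queries |
| $Y$ | $\varepsilon\ell\log^2\ell/(8\beta^2)$ | $\varepsilon\ell$ high scores in distinct rows and columns |
| $Y_{\rm lin}$ | $\Theta(\ell^2)$ | Order $\ell^2$ entries are atypical |

Put $a_\ell=\sqrt{\ell p}\,\log\ell$.

**Theorem 3.1 (Attention).**

(a) The measures $\nu_{\sqrt\ell A}$ satisfy an LDP on $\mathcal P$ with speed $a_\ell$ and rate
$$
\mathcal I_A(\mu)=\begin{cases}\beta^{-1}\sqrt{\rho([0,1))}&\text{if }\mu=\rho\boxtimes\nu_\infty\text{ with }\rho\in\mathcal P([0,1]),\\ \infty&\text{otherwise.}\end{cases}
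$$

(b) Let $\mu=\rho\boxtimes\nu_\infty$ with $\rho\in\mathcal P([0,1])$ and $\rho\ne\delta_1$, and let $\kappa_\ell\to0$ sufficiently slowly. Conditionally on $\operatorname{dist}(\nu_{\sqrt\ell A},\mu)<\kappa_\ell$, there is a random index $j_*$ such that, in probability,
$$
\frac1\ell\sum_i\delta_{(1-A_{ij_*})^2}\to\rho,\qquad \frac{|k_{j_*}|^2}{a_\ell}\to\mathcal I_A(\mu).
$$

By part (b), the whole deformation $\rho$ can be read off one column of $A$. The rate depends on how many queries this column captures, and not on how much attention it takes from each.

**Theorem 3.2 (Constant normalizer).** The measures $\nu_Y$ satisfy an LDP on $\mathcal P$ with speed $\ell\log^2\ell$ and rate
$$
\mathcal I_Y(\mu)=\frac1{8\beta^2}\inf\big\{\sigma((0,\infty]):\ \sigma\in\mathcal P,\ \sigma\boxplus_s\nu_\infty=\mu\big\}.
$$

By (2.1), both theorems are unchanged if the Perron direction is subtracted from the matrix.

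**Corollary 3.3.** For every $\varepsilon\in(0,1)$,
$$
\frac{\log\mathbb P(\operatorname{KS}(\nu_{\sqrt\ell A})\ge\varepsilon)}{\sqrt{\ell p}\,\log\ell}\to-\frac{\sqrt\varepsilon}{\beta},\qquad
\frac{\log\mathbb P(\operatorname{KS}(\nu_Y)\ge\varepsilon)}{\ell\log^2\ell}\to-\frac{\varepsilon}{8\beta^2},
$$
while $-\log\mathbb P(\operatorname{KS}(\nu_{Y_{\rm lin}})\ge\varepsilon)=\Theta(\ell^2)$.

The largest singular value is much less concentrated than the bulk. Note that $s_1(A)\ge1$, because $A$ is stochastic.

**Theorem 3.4 (Perron value).** The variables $s_1(A)$ satisfy an LDP on $[1,\infty)$ with speed $\log^2\ell$. The rate is $0$ at $x=1$ and $\lceil x^2\rceil/(2\beta^2)$ at $x>1$.

In the last theorem, all inputs share the same weights.

**Theorem 3.5 (Many inputs).** There are $c,C>0$, depending only on $\beta,\gamma,\psi$, such that the following holds for every $x\in(0,1]$.

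(a) For any deterministic families $\mathcal X_\ell$ of at most $\exp(x\ell\log^2\ell)$ inputs, with probability tending to one,
$$
\max_{X\in\mathcal X_\ell}\operatorname{KS}(\nu_{\sqrt\ell A(X)})\le Cx .
$$

(b) There are such families for which, with probability tending to one, some $A(X)$ has at least $cx\ell$ singular values above $1-o(1)$. In particular, the maximum in (a) is at least $cx$.

## 4 Perturbations of a Typical Model

We first describe a set of typical queries and keys. Outside an event of the required probability, isoperimetry places $(Q,K)$ within a known distance of this set. The upper bounds then become mostly deterministic. In these deterministic estimates, $\ell$ is large and error terms are uniform in the realization and the indices.

### 4.1 Typical Set and Isoperimetry

Let $\Gamma=KK^\top/p$. For a large constant $C_0$, put
$$
\mathcal K=\Big\{K:\ \|K\|\le C_0\sqrt p,\ \ \max_{j,k}|\Gamma_{jk}-\delta_{jk}|\le\ell^{-1/3}\Big\}.
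$$
The Gaussian norm bound and Bernstein's inequality give $\mathbb P(K\notin\mathcal K)\le e^{-c\ell^{1/3}}$.

Let $\mathcal D$ be the set of diagonal matrices with entries in $[0,1]$. Let $\mathcal B$ be the set of matrices with at most $\ell L$ nonzero entries, each of modulus at most $e^{L^3}$.

**Proposition 4.1 (Uniform equivalence).** There is a sequence $\varepsilon_\ell\to0$ such that the compact set $\mathcal T$ of pairs $(Q,K)$ with the following properties has probability tending to one.

- **(T1)** $K\in\mathcal K$, $\|Q\|\le C_0\sqrt p$, $\max_{i,j}|S_{ij}|\le3\sqrt L$ and $\|Y\|_F\le C_0\sqrt\ell$.
- **(T2)** All row and column sums of $Y/\sqrt\ell$ are within $\varepsilon_\ell$ of $1$.
- **(T3)** $\operatorname{dist}(\nu_{DY},\nu_D\boxtimes\nu_\infty)\le\varepsilon_\ell$ for all $D\in\mathcal D$.
- **(T4)** $\operatorname{dist}(\nu_{B+Y},\nu_B\boxplus_s\nu_\infty)\le\varepsilon_\ell$ for all $B\in\mathcal B$.

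Moreover, the conditional probability of (T1) and (T2) given $K$ tends to one uniformly over $K\in\mathcal K$.

The proof is in Appendix A. Uniformity is needed because our choices of $D$ and $B$ will depend on the realization.

Let $\mathcal E(R)$ be the event that
$$
(Q,K)=(Q^0+U,\,K^0+V)\quad\text{for some }(Q^0,K^0)\in\mathcal T\text{ with }\|U\|_F^2+\|V\|_F^2\le R^2 .
$$
By isoperimetry, $\mathbb P(\mathcal E(R)^c)\le e^{-R^2/2}$. We write $u_i,v_j$ for the rows of $U,V$, and $S^0,Y^0$ for the matrices built from $(Q^0,K^0)$. Then $\Delta=S-S^0$ splits as $\Delta'+\Delta''$, where $\Delta'=(UK^{0\top}+Q^0V^\top)/\sqrt p$ and $\Delta''=UV^\top/\sqrt p$. These satisfy
$$
\|\Delta'\|_F\le2C_0R,\qquad \|\Delta''\|_F\le\|\Delta''\|_*\le\frac{R^2}{2\sqrt p}. \tag{4.1}
$$

### 4.2 Stability of the Normalizer

Call the entry $(i,j)$ *large* if $\beta S_{ij}>L-\sqrt L$. Every other entry has $Y_{ij}/\sqrt\ell\le e^{-\sqrt L}$.

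**Lemma 4.2.** Suppose that $(Q^0,K^0)$ satisfies (T1) and (T2), and that $|\Delta_{i\cdot}|\le L^2$. Then
$$
\frac1{\sqrt\ell}\sum_{j:\,(i,j)\text{ not large}}Y_{ij}=1+o(1). \tag{4.2}
$$
In particular, $z_i\ge1-o(1)$. The analogue of (4.2) holds for columns.

*Proof.* At most $L^4$ indices $j$ have $|\Delta_{ij}|>1$, and they include all large entries of the row. They contribute at most $L^4e^{-\sqrt L}$ to (4.2), and likewise to the row sum of $Y^0/\sqrt\ell$. For the other indices, $|Y_{ij}-Y^0_{ij}|\le\ell^{-1/2+o(1)}|\Delta_{ij}|$. Since $\sum_j|\Delta_{ij}|\le\sqrt\ell L^2$, the claim follows from (T2). The argument for columns is identical. ∎

Define $D=\operatorname{diag}(\min\{1,1/z_i\})$ and $\rho_\ell=\nu_D$.

**Proposition 4.3.** Let $x\ge0$ be bounded and $R^2=2xa_\ell/\beta$. The following hold on $\mathcal E(R)$.

1. There are at most $(x^2+o(1))\ell$ large entries.
2. All but $o(\ell)$ rows, which we call *regular*, satisfy (4.2) and have $u_i\cdot v_j\ge(1-o(1))\sqrt pL/\beta$ at each of their large entries.
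3. $\operatorname{dist}(\nu_{\sqrt\ell A},\rho_\ell\boxtimes\nu_\infty)=o(1)$.

*Proof.* By (4.1), $\|\Delta'\|_F^2=O(\ell L)$ and $\|\Delta\|_F\le(x+o(1))\sqrt\ell L/\beta$. A large entry has $\Delta_{ij}\ge(1-o(1))L/\beta$. This proves the first claim.

Declare row $i$ regular if $|u_i|\le L$, $|\Delta'_{i\cdot}|\le L^{3/4}$ and $|\Delta_{i\cdot}|\le L^2$. Declare column $j$ regular if $|v_j|\le L$. The Frobenius bounds leave only $O(\ell/\sqrt L)$ irregular rows and columns. In a regular row, Lemma 4.2 applies and $\Delta'_{ij}=o(L)$. This proves the second claim.

If both $i$ and $j$ are regular, then $|S_{ij}|\le3\sqrt L+L^{3/4}+L^2/\sqrt p=o(L)$. Hence $|Y_{ij}-Y^0_{ij}|\le\ell^{-1/2+o(1)}|\Delta_{ij}|$. Also, $z_i\geq 1-o(1)$ gives $1/z_i-D_{ii}=o(1)$. Write
$$
\sqrt\ell A_{ij}-D_{ii}Y^0_{ij}=\frac{Y_{ij}-Y^0_{ij}}{z_i}+\Big(\frac1{z_i}-D_{ii}\Big)Y^0_{ij}.
$$
By (T1), these differences have Frobenius norm $o(\sqrt\ell)$ on the regular rows and columns. The remaining entries of $\sqrt\ell A-DY^0$ form a matrix of rank $o(\ell)$. Now apply (2.1) and (T3). ∎

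### 4.3 Construction of a Sink

**Lemma 4.4 (Sink).** Let $\rho\in\mathcal P([0,1])$ with $\varepsilon=\rho([0,1))>0$. There are events $\mathcal H$ with
$$
\mathbb P(\mathcal H)\ge\exp\big(-(\sqrt\varepsilon+o(1))a_\ell/\beta\big)
$$
such that $\rho_\ell\to\rho$ in probability conditionally on $\mathcal H$.

*Proof.* Let $m=\lfloor\varepsilon\ell\rfloor$. Choose $r_i\in[1/L,1-1/L]$ for $i\le m$ and $r_i=1$ for $i>m$, so that $\ell^{-1}\sum_i\delta_{r_i^2}\to\rho$. For $i\le m$, put
$$
\beta\tau_i=L+\beta^2/2+\log(1/r_i-1)=(1+o(1))L .
$$
Set $b^2=\sqrt{mp}\,L/\beta$. Let $\mathcal H$ be the event that
$$
b^2\le|k_1|^2\le(b+1)^2+2p,\qquad S_{i1}\in[\tau_i,\tau_i+1/L]\ \ (i\le m),\qquad |S_{i1}|\le1\ \ (i>m).
$$
The first condition holds if one coordinate of $k_1$ lies in $[b,b+1]$ and the others have squared norm at most $2p$. Its probability is therefore at least $\exp(-(1+o(1))b^2/2)$.

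Given such a key, the $S_{i1}$ are independent $\mathcal N(0,v)$ variables with $v=(1+o(1))b^2/p\asymp L$. Bounding their densities from below, we see that the other conditions have probability at least
$$
\exp\Big(-(1+o(1))\frac{mpL^2}{2\beta^2b^2}-O(\ell\log L)\Big)=\exp\big(-(1+o(1))b^2/2\big).
$$
This proves the bound on $\mathbb P(\mathcal H)$.

Now condition on $\mathcal H$. The component of each $q_i$ along $k_1$ is $S_{i1}/\sqrt v=O(\sqrt L)$, and the orthogonal component is still standard Gaussian. Thus $\max_i\big||q_i|^2/p-1\big|=o(1)$ with probability tending to one.

The keys $k_2,\dots,k_\ell$ are independent of $Q$ and $\mathcal H$. Given such a $Q$, each sum $\ell^{-1/2}\sum_{j\ge2}Y_{ij}$ has mean $1+o(1)$ and variance $O(1/\ell)$. By the Chebyshev and Markov inequalities, with probability tending to one, all but $o(\ell)$ of these sums are within $\ell^{-1/4}$ of their means. For those rows,
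$$
z_i=1+o(1)+(1+o(1))(1/r_i-1).
$$
Hence $D_{ii}=r_i+o(1)$, and $\rho_\ell\to\rho$. ∎

### 4.4 Proof of Theorem 3.1

*Upper bound.* The set $\mathcal R_x=\{\rho\in\mathcal P([0,1]):\rho([0,1))\le x^2\}$ is compact. So is its image $\{\mathcal I_A\le x/\beta\}$, which shows that $\mathcal I_A$ is lower semicontinuous.

Let $R^2=2xa_\ell/\beta$. On $\mathcal E(R)$, a regular row without a large entry has $D_{ii}=1-o(1)$. By Proposition 4.3, $\rho_\ell$ is then within $o(1)$ of $\mathcal R_x$, and $\nu_{\sqrt\ell A}$ is within $o(1)$ of $\{\mathcal I_A\le x/\beta\}$. A closed set $F$ with $\inf_F\mathcal I_A>x/\beta$ has positive distance from this level set. For large $\ell$, therefore,
$$
\mathbb P(\nu_{\sqrt\ell A}\in F)\le\mathbb P(\mathcal E(R)^c)\le e^{-xa_\ell/\beta}.
$$
Let $x/\beta$ increase to $\inf_F\mathcal I_A$.

*Lower bound.* For $\rho=\delta_1$, the upper bound gives $\nu_{\sqrt\ell A}\to\nu_\infty$ in probability, which suffices. Otherwise, take $\mathcal H$ from Lemma 4.4 and $x=2$. Then $\mathbb P(\mathcal E(R)^c)=o(\mathbb P(\mathcal H))$. By Proposition 4.3, $\nu_{\sqrt\ell A}\to\rho\boxtimes\nu_\infty$ in probability conditionally on $\mathcal H$. Each neighborhood of this measure thus has probability at least $(1-o(1))\mathbb P(\mathcal H)$.

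*Part (b).* Put $\varepsilon=\rho([0,1))$. By the lower bound, if $\kappa_\ell\to0$ slowly enough, the conditioning event has probability at least $\exp(-(\sqrt\varepsilon+o(1))a_\ell/\beta)$. We can then choose $x=x_\ell\to\sqrt\varepsilon$ so that $\mathcal E(R)$ has conditional probability tending to one. We work on the intersection of the two events.

Since $\rho\mapsto\rho\boxtimes\nu_\infty$ is a homeomorphism onto its image, $\rho_\ell\to\rho$. For each $t<1$, it follows that at least $(\rho([0,t))-o(1))\ell$ rows have $D_{ii}^2<t$. Letting $t\uparrow1$, we find that at least $(\varepsilon-o(1))\ell$ regular rows contain a large entry.

Select one large entry in each such row, and let $m_j$ be the number selected in column $j$. Each selected entry has $|u_i||v_j|\ge h$, where $h=(1-o(1))\sqrt pL/\beta$. Therefore
$$
R^2\ge\sum_{j:\,m_j>0}\Big(|v_j|^2+\frac{m_jh^2}{|v_j|^2}\Big)\ge2h\sum_j\sqrt{m_j}. \tag{4.3}
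$$
This gives $\sum_j\sqrt{m_j}\le(1+o(1))\sqrt{\varepsilon\ell}$. If $j_*$ maximizes $m_j$, then
$$
\sqrt{m_{j_*}}\ge\frac{\sum_jm_j}{\sum_j\sqrt{m_j}}\ge(1-o(1))\sqrt{\varepsilon\ell}.
$$
There are at most $(\varepsilon+o(1))\ell$ large entries in total, so only $o(\ell)$ lie outside column $j_*$. By (4.2), all but $o(\ell)$ rows then satisfy $z_i(1-A_{ij_*})=1+o(1)$. In these rows $1-A_{ij_*}=D_{ii}+o(1)$, which proves the first limit.

Put $w=\beta|v_{j_*}|^2/a_\ell$. The term $j_*$ of (4.3) gives $w+(\varepsilon+o(1))/w\le2\sqrt\varepsilon+o(1)$, so $w\to\sqrt\varepsilon$. Since $|k_{j_*}-v_{j_*}|\le C_0\sqrt p=o(\sqrt{a_\ell})$, the second limit follows. ∎

### 4.5 The Model with Constant Normalizer

The next two lower bounds change individual scores while the keys stay typical.

**Lemma 4.5 (Planting).** Fix $K\in\mathcal K$ and $\alpha>0$. For $i\le m$, choose a column $j(i)$ and a target $\tau_i=(\alpha+o(1))L/\beta$, uniformly in $i$. The event $\mathcal H=\{S_{i,j(i)}\in[\tau_i,\tau_i+1/\ell]\text{ for all }i\le m\}$ satisfies
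$$
\mathbb P(\mathcal H\mid K)=\exp\big(-(\alpha^2+o(1))\,mL^2/(2\beta^2)\big).
$$
Moreover, $S$ can be coupled with a matrix $S^+$ having the law of $S$ given $K$ and $\mathcal H$, so that the following holds. Whenever $(Q,K)$ satisfies (T1), $S^+_{ij}-S_{ij}=o(1)$ at all positions other than the planted ones.

*Proof.* Given $K$, the planted scores are independent centered Gaussians of variance $1+o(1)$. This gives the probability. For the coupling, resample the component of $q_i$ along $k_{j(i)}$ from its conditional law and keep the orthogonal component. For $i\le m$ and $j\neq j(i)$,
$$
S^+_{ij}-S_{ij}=\big(S^+_{i,j(i)}-S_{i,j(i)}\big)\frac{\Gamma_{j(i),j}}{\Gamma_{j(i),j(i)}}=O(L\ell^{-1/3}).\qquad∎
$$

*Proof of Theorem 3.2.* The level set $\{\mathcal I_Y\le y/(8\beta^2)\}$ is the continuous image of the compact set $\{\sigma:\sigma((0,\infty])\le y\}$. It is therefore compact.

*Upper bound.* Fix $y>0$. Call an entry *high* if $\beta S_{ij}>L/2-\sqrt L$. Since $\mathbb Ee^{tS_{11}}=(1-t^2/p)^{-p/2}$, Chernoff's bound gives $\mathbb P(S_{11}>t)\le e^{-t^2/2+o(1)}$ for $0<t=O(L)$. Scores in distinct rows and columns are independent. Hence the probability that there are $m=\lceil y\ell\rceil$ high entries in distinct rows and columns is at most
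$$
\ell^{2m}\exp\big(-(1-o(1))mL^2/(8\beta^2)\big)=\exp\big(-(y-o(1))\ell L^2/(8\beta^2)\big).
$$
Exclude this event, and work on $\mathcal E(R)$ with $R^2/2=y\ell L^2/(8\beta^2)$.

Discard the rows with $|u_i|>L^2$ or $|\Delta'_{i\cdot}|>L^2$, and the columns with $|v_j|>L^2$. There are $O(\ell/L^2)$ of them. At the remaining positions, $|\Delta''_{ij}|\le1$ and $|S_{ij}|\le2L^2$.

Let $B$ equal $Y-Y^0$ at the remaining high entries and zero elsewhere. Each such entry has $\Delta'_{ij}\ge L/(3\beta)$, so by (4.1) there are $O(\ell)$ of them. Thus $B\in\mathcal B$. A nonzero $m\times m$ minor of $B$ would give $m$ high entries in distinct rows and columns. Hence $\operatorname{rank}B\le y\ell$.

At the remaining entries that are not high, $|Y_{ij}-Y^0_{ij}|\le\beta e^{-\sqrt L}|\Delta_{ij}|$. Since $\|\Delta\|_F=O(\sqrt\ell L^2)$, these differences have Frobenius norm $o(\sqrt\ell)$. By (2.1) and (T4), $\nu_Y$ is within $o(1)$ of $\nu_B\boxplus_s\nu_\infty$, which lies in $\{\mathcal I_Y\le y/(8\beta^2)\}$. We conclude as in Section 4.4.

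*Lower bound.* The case $\sigma=\delta_0$ follows from (T4). Otherwise, let $m=\lfloor\sigma((0,\infty])\ell\rfloor$. Choose $B=\operatorname{diag}(b_1,\dots,b_m,0,\dots,0)$ with $b_i\in[1/L,L]$ and $\nu_B\to\sigma$. Apply Lemma 4.5 with $j(i)=i$ and $\beta\tau_i=L/2+\beta^2/2+\log b_i$, so that $\alpha=1/2$.

On $\mathcal T$, the matrix $Y^+$ built from $S^+$ satisfies $\|Y^+-Y-B\|_F=o(\sqrt\ell)$. By (T4), $\nu_{Y^+}\to\sigma\boxplus_s\nu_\infty$. Integrating over $K\in\mathcal K$, we see that each neighborhood of this measure has probability at least $\mathbb P(\mathcal T)\exp(-(1+o(1))mL^2/(8\beta^2))$. ∎

*Proof of Corollary 3.3.* Apply the rank inequality to $DY_{\rm lin}$ and $B+Y_{\rm lin}$, and pass to the limit using (2.2) and Lemma A.1. This gives
$$
\operatorname{KS}(\rho\boxtimes\nu_\infty)\le\rho([0,1)),\qquad \operatorname{KS}(\sigma\boxplus_s\nu_\infty)\le\sigma((0,\infty]).
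$$
The two upper bounds follow, since $\{\operatorname{KS}\ge\varepsilon\}$ is closed.

For the lower bounds, take $\varepsilon'\in(\varepsilon,1)$. The choice $\rho=\varepsilon'\delta_0+(1-\varepsilon')\delta_1$ creates an atom of mass at least $\varepsilon'$ at zero. For large $h$, the choice $\sigma=\varepsilon'\delta_h+(1-\varepsilon')\delta_0$ puts mass at least $\varepsilon'$ beyond the support of $\nu_\infty$, by Weyl's inequality. Both resulting laws lie in the open set $\{\operatorname{KS}>\varepsilon\}$. Let $\varepsilon'\downarrow\varepsilon$.

For $Y_{\rm lin}$, apply isoperimetry in $(Q,K,W)$ with $R=\delta\ell$, to the set where $\|Q\|,\|K\|\le C_0\sqrt p$ and $\operatorname{dist}(\nu_{Y_{\rm lin}},\nu_\infty)\le\delta$. By (4.1), a perturbation of size $R$ changes $Y_{\rm lin}$ by $O(\delta\ell)$ in nuclear norm. For small $\delta$, (2.1) gives the upper bound $e^{-\delta^2\ell^2/2}$.

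Conversely, with probability at least $e^{-C(\delta)\ell^2}$, we have $K\in\mathcal K$ and all entries of $Q$ and $W$ lie in $[-\delta,\delta]$. Then $\operatorname{dist}(\nu_{Y_{\rm lin}},\delta_0)=O(\delta)$. Since $\operatorname{KS}(\delta_0)=1$, a small $\delta$ gives the lower bound. ∎

### 4.6 The Perron Value

**Lemma 4.6.** Suppose that $A=A_1+A_2$, where $A_2$ has $O(1)$ nonzero entries. Suppose also that $A_1$ has nonnegative entries of size $o(1)$, and row and column sums at most $1+o(1)$. Then $s_1(A)=\max\{1,\|A_2\|\}+o(1)$.

*Proof.* Each row and column of $A_1$ has Euclidean norm $o(1)$. Setting to zero those that meet the support of $A_2$ therefore changes $A_1$ by $o(1)$ in norm. The two matrices then occupy disjoint rows and columns, and the first has norm at most $1+o(1)$ by the Schur test. Finally, $s_1(A)\ge1$. ∎

*Proof of Theorem 3.4.* The event $K\notin\mathcal K$ is negligible at speed $L^2$, so we fix $K\in\mathcal K$. Let $x>1$ and $m=\lceil x^2\rceil\ge2$.

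*Upper bound.* Fix $\eta\in(0,1)$ and set $R=(1-\eta)\sqrt mL/\beta$. Apply isoperimetry in $Q$ alone. Outside probability $e^{-R^2/2}$, we have $Q=Q^0+U$, where $(Q^0,K)$ satisfies (T1) and (T2) and $\|U\|_F\le R$. Here $\Delta=UK^\top/\sqrt p$.

The linear functionals $U\mapsto\Delta_{ij}$ have Gram matrix $(\delta_{ii'}\Gamma_{jj'})$. Any $m$ distinct entries of $\Delta$ thus have sum of squares at most $(1+m\ell^{-1/3})R^2$. It follows that at most $m-1$ entries are large.

Let $A_2$ be the part of $A$ at the large entries. Since $\|\Delta\|_F=O(L)$, Lemma 4.2 applies to every row and column. Hence $A_1=A-A_2$ satisfies the hypotheses of Lemma 4.6. As $\|A_2\|_F\le\sqrt{m-1}$, we get $s_1(A)\le\sqrt{m-1}+o(1)<x$. Letting $\eta\downarrow0$ yields
$$
\limsup L^{-2}\log\mathbb P(s_1(A)\ge x)\le-m/(2\beta^2).
$$
The rate is nondecreasing, so this proves the upper bound for all closed sets. It also shows that $s_1(A)\to1$ in probability, which is the lower bound at $1$.

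*Lower bound.* Take $a\in(0,1)$ with $a\sqrt m>1$. Apply Lemma 4.5 with $j(i)=1$ and $\beta\tau_i=L+\beta^2/2+\log(a/(1-a))$ for $i\le m$. On (T1) and (T2), the planted attention weights tend to $a$, and Lemma 4.6 shows that the largest singular value tends to $a\sqrt m$. The planting has probability $\exp(-(1+o(1))mL^2/(2\beta^2))$. Since $x\le\sqrt m$, we can take $a\sqrt m$ arbitrarily close to $x$. ∎

### 4.7 Many Inputs

A union bound based on Theorem 3.1 would cover only $\exp(o(\ell L))$ inputs. The optimal sink, however, needs a key of length $\asymp\sqrt{\ell L}$. A single bound on $\|W^K\|$ excludes such keys for all inputs at once.

*Proof of Theorem 3.5(a).* Let $R^2=4x\ell L^2$. With probability tending to one, $\|W^K\|\le C_1\sqrt p$ and $\mathcal E(R)$ holds for every $X\in\mathcal X_\ell$. For each such $X$,
$$
\Delta=(UK^\top+Q^0V^\top)/\sqrt p,\qquad\text{so}\qquad\|\Delta\|_F\le(C_0+C_1)R .
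$$
Thus at most $C_2x\ell$ rows have $|\Delta_{i\cdot}|>L/(4\beta)$, where $C_2=64\beta^2(C_0+C_1)^2$.

The other rows have no large entry, so $z_i=1+o(1)$ by Lemma 4.2. They also satisfy $|Y_{ij}-Y^0_{ij}|\le\ell^{-1/4+o(1)}|\Delta_{ij}|$. Hence $\sqrt\ell A-Y^0$ is a matrix of rank at most $C_2x\ell$ plus one of Frobenius norm $o(\sqrt\ell)$. By (T3) with $D=\mathrm{Id}$, we obtain $\operatorname{KS}(\nu_{\sqrt\ell A})\le C_2x+o(1)$. ∎

*Proof of Theorem 3.5(b).* We rotate small blocks of tokens so that some queries align with designated keys.

*The family.* Set
$$
h=\lceil L^2/\beta^2\rceil,\qquad b=900h,\qquad \alpha=x\min\{1/2,\beta^2/3000\},\qquad N=\lfloor\alpha\ell/b\rfloor .
$$
Choose pairwise disjoint sets of tokens $I_1,\dots,I_N$ of size $b$ and $J_1,\dots,J_N$ of size $h$. By the volume bound, the orthogonal group $O(b)$ has a $1/10$-net $\mathcal G$ in operator norm with $|\mathcal G|\le21^{b^2}$.

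Fix an input $X_0$. Let $\mathcal X_\ell$ consist of all $OX_0$, where $O$ acts on each $I_s$ by an element $O_s\in\mathcal G$ and fixes the other tokens. Then $\log|\mathcal X_\ell|\le Nb^2\log21\le x\ell L^2$.

*Choice of the input.* Let $Q,K,S$ correspond to $X_0$, and assume $K\in\mathcal K$. Given $K$, the block $S_{I_sJ_s}$ has independent Gaussian rows, with covariance within $h\ell^{-1/3}$ of the identity in norm. Outside probability $2Ne^{-h/2}=o(1)$, all singular values of all these blocks lie in $[0.9\sqrt b,1.1\sqrt b]$. By the polar decomposition, we can then choose $O_s\in\mathcal G$, as a function of $S_{I_sJ_s}$, so that
$$
\Big\|O_sS_{I_sJ_s}-\sqrt b\begin{pmatrix}\mathrm{Id}_h\\0\end{pmatrix}\Big\|\le0.21\sqrt b .
$$
Let $q_i',k_j'$ be the queries and keys of the resulting input. The keys in $J_s$ are unchanged. Each of the first $h$ queries in $I_s$ has score at least $0.79\sqrt b$ against a distinct key of $J_s$. Its scores against the other keys of $J_s$ are at most $0.21\sqrt b$.

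*The other scores.* Let $i\in I_s$ and $j\notin J_s$, and let $P_s$ be the orthogonal projection onto the span of the keys in $J_s$. The rotations are measurable with respect to $\mathcal F=\sigma(K,(S_{I_sJ_s})_{s\le N})$.

Each $k_j'$ is a combination of at most $b$ original keys outside $J_s$, with a unit coefficient vector. Therefore $|k_j'|^2/p=1+o(1)$ and $|K_{J_s}k_j'|/p\le\sqrt{hb}\,\ell^{-1/3}$. It follows that
$$
\frac{q_i'^\top P_sk_j'}{\sqrt p}=\frac{q_i'^\top K_{J_s}^\top}{\sqrt p}\;\Gamma_{J_sJ_s}^{-1}\;\frac{K_{J_s}k_j'}{p}=O\big(\sqrt b\cdot\sqrt{hb}\,\ell^{-1/3}\big)=o(1).
$$
Given $\mathcal F$, the remaining part $q_i'^\top(\mathrm{Id}-P_s)k_j'/\sqrt p$ is a centered Gaussian of variance at most $1+o(1)$. With probability tending to one, all these parts are at most $3\sqrt L$.

*Conclusion.* In each of the $Nh$ selected rows, one score exceeds all others by at least $\sqrt b/2\ge15L/\beta$. The corresponding attention weight is at least $1-\ell^{-14}$, and the winning columns are distinct. So the attention matrix has an $Nh\times Nh$ submatrix within $o(1)$ of the identity in norm. It therefore has at least $Nh=(\alpha/900-o(1))\ell$ singular values above $1-o(1)$. ∎

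## 5 Discussion

### 5.1 Role of the Normalizer

One might expect normalization to stabilize the spectrum, since it bounds every entry of $A$. Corollary 3.3 shows that the bulk of $\sqrt\ell A$ is less concentrated than that of $Y$. A long key makes many large scores cheap at once, and the normalizer spreads their effect over entire rows. Both features are used in Lemma 4.4.

### 5.2 Scope

The first two speeds in Table 1 differ only by a factor of order $\log\ell$. For $p=\ell$, the leading terms cross at $\log\ell=8\beta/\sqrt\varepsilon$, so the sink need not dominate at practical context lengths. Our sink is a rare event at initialization, and we make no claim about how sinks arise in training. The constants in Theorem 3.5 are not optimized. The regimes $p\ll\ell$ and $\beta\to\infty$ are not treated.

## 6 Conclusion

Softmax attention, its version with constant normalizer, and its Gaussian equivalent share a limiting spectrum but have three different large deviation speeds. For attention, we found the exact rate function and showed that a single sink realizes every deviation of finite cost. We also found the rate function of the Perron value. Finally, $\exp(o(\ell\log^2\ell))$ is the largest family size for which Gaussian equivalence is guaranteed to hold on all inputs simultaneously.

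# Supplementary Materials

## A Lemmas

### A.1 Free Convolution with Mass at Infinity

**Lemma A.1.** The map $\sigma\mapsto\sigma\boxplus_s\nu_\infty$ extends continuously to $\mathcal P$. The second limit in (2.2) holds for all deterministic $B$ with $\nu_B\to\sigma$ in $\mathcal P$.

*Proof.* By invariance, we may take $B$ diagonal and nonnegative. Let $B_h=\min\{B,h\}$. For a matrix $M$ and $t\in[1,2]$, write
$$
\widetilde M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad G(M)=(\widetilde M-\mathrm i\sqrt t)^{-1}.
$$
Then $\|G(M)\|\le1$ and $\|G(B)-G(B_h)\|\le2/h$. The resolvent identity gives
$$
G(B+M)-G(B_h+M)=\big(\mathrm{Id}-G(B+M)\widetilde M\big)\big(G(B)-G(B_h)\big)\big(\mathrm{Id}-\widetilde MG(B_h+M)\big).
$$
The normalized trace of $G(M)$ is $\mathrm i\sqrt t\,\partial_t\Phi_t(M)$. Integrating in $t$, we obtain
$$
\operatorname{dist}(\nu_{B+M},\nu_{B_h+M})\le2(1+\|M\|)^2/h. \tag{A.1}
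$$

Let $\sigma_h$ be the image of $\sigma$ under $x\mapsto\min\{x,h^2\}$. For fixed $h$, the map $\sigma\mapsto\sigma_h\boxplus_s\nu_\infty$ is continuous on $\mathcal P$, by continuity of the moments. By (2.2) and (A.1) with $M=Y_{\rm lin}$, these maps are uniformly Cauchy as $h\to\infty$. Their limit is the required extension. The last claim follows by applying (2.2) to $B_h$ and using (A.1) again. ∎

### A.2 Gaussian Replacement

Define $\widehat Y$ like $Y$, with $S_{ij}$ replaced by $\min\{S_{ij},3\sqrt L\}$. Fix $K\in\mathcal K$. The maps $Q\mapsto\widehat Y$ and $(Q,W)\mapsto Y_{\rm lin}$ are $\Lambda/\sqrt\ell$-Lipschitz for the Frobenius norm, where $\Lambda=Ce^{3\beta\sqrt L}=\ell^{o(1)}$. The Gaussian tail bound and the Cauchy–Schwarz inequality give
$$
\mathbb P(|S_{ij}|>3\sqrt L\mid K)\le2\ell^{-4},\qquad \ell\,\mathbb E\big[(Y_{ij}-\widehat Y_{ij})^2\mid K\big]=O(\ell^{-2}). \tag{A.2}
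$$

**Lemma A.2.** For any deterministic sequences $D\in\mathcal D$ and $B\in\mathbb R^{\ell\times\ell}$,
$$
\operatorname{dist}(\nu_{B+D\widehat Y},\nu_{B+DY_{\rm lin}})\to0\quad\text{in probability}.
$$

*Proof.* Condition on $K\in\mathcal K$. The rows of $\widehat Y$ are i.i.d., so their mean is a matrix of rank one. By (2.1), we may replace $\widehat Y$ by its centered version.

Let $\Sigma$ be the covariance of a row of $\sqrt\ell\,\widehat Y$. By (A.2) and the Gaussian moment generating function,
$$
\Sigma_{jk}=e^{\beta^2(\Gamma_{jj}+\Gamma_{kk}-2)/2}\big(e^{\beta^2\Gamma_{jk}}-1\big)+O(\ell^{-1}).
$$
A row of $\sqrt\ell\,Y_{\rm lin}$ has covariance $\Sigma_{\rm lin}=\theta_2\Gamma+(\theta_1-\theta_2)\mathrm{Id}$. The entries of $\Sigma-\Sigma_{\rm lin}$ are $O(\ell^{-1/3})$ on the diagonal and $O(\ell^{-2/3})$ off it. Hence $\|\Sigma-\Sigma_{\rm lin}\|_F=O(\ell^{1/3})$.

Take conditionally independent copies of the two matrices and exchange their rows one at a time. Let $r$ be the row being exchanged, and let $H$ be the sum of the outer products of the other rows. Then
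$$
\ell\,\Phi_t=\log\det(t+H)+\log(1+w),\qquad w=r^\top(t+H)^{-1}r .
$$
Condition also on $H$, and let $\bar w$ be the mean of $w$. For either version of the row, the gradient in the underlying Gaussian variables satisfies $|\nabla w|^2\le4\Lambda^2w/\ell$. The Poincaré inequality gives $\operatorname{Var}w\le4\Lambda^2\bar w/\ell$. Since $|\log a-\log a'|\le|a-a'|/\sqrt{aa'}$,
$$
\mathbb E\big|\log(1+w)-\log(1+\bar w)\big|\le\sqrt{\frac{\operatorname{Var}w}{1+\bar w}}\le\frac{2\Lambda}{\sqrt\ell}.
$$
This bound does not depend on $B$. The two values of $\bar w$ differ by
$$
D_{ii}^2\,\ell^{-1}\operatorname{Tr}\big[(t+H)^{-1}(\Sigma-\Sigma_{\rm lin})\big]=O(\ell^{-1/6}).
$$
Summing over the rows shows that the conditional means of $\Phi_t$ for the two matrices differ by $o(1)$. Both conditional variances are at most $\Lambda^2/\ell^2$, again by the Poincaré inequality. Finally, $0\le\partial_t\Phi_t\le1$, so the convergence is uniform in $t\in[1,2]$. ∎

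### A.3 Proof of Proposition 4.1

Fix $K\in\mathcal K$. By (A.2) and the Gaussian norm bound, with conditional probability $1-o(1)$ we have $\max|S_{ij}|\le3\sqrt L$, hence $Y=\widehat Y$, and $\|Q\|\le C_0\sqrt p$.

Each row or column sum of $\widehat Y/\sqrt\ell$ has mean $1+o(1)$, and $\|\widehat Y\|_F$ has mean at most $(e^{\beta^2/2}+o(1))\sqrt\ell$. All these functions are $\Lambda/\sqrt\ell$-Lipschitz in $Q$. Gaussian concentration and a union bound give (T1) and (T2), uniformly over $K\in\mathcal K$.

It remains to prove (T3) and (T4) with $\widehat Y$ in place of $Y$. Consider the pairs $(D,0)$ with $D\in\mathcal D$ and $(\mathrm{Id},B)$ with $B\in\mathcal B$. Let $e(D,B)$ be the distance from $\nu_{B+D\widehat Y}$ to the corresponding free convolution. For every $\delta>0$,
$$
\sup_{(D,B)}\mathbb P\big(e(D,B)>\delta\big)\to0 .
$$
Otherwise we could extract a subsequence of counterexamples along which $\nu_D$ and $\nu_B$ converge. This would contradict Lemma A.2, together with (2.2) and Lemma A.1.

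For each pair, apply isoperimetry with $R^2=\ell^{5/4}$ to the set where $\|Q\|,\|K\|\le C_0\sqrt p$ and $e(D,B)\le\delta$. By (4.1), a perturbation of size $R$ changes $S$ by $O(\ell^{3/4})$ in Frobenius norm. It therefore changes $\widehat Y$ by at most $\ell^{1/4+o(1)}=o(\sqrt\ell)$. Thus, uniformly over the pairs,
$$
\mathbb P\big(e(D,B)>2\delta\big)\le\exp(-\ell^{5/4}/2).
$$

Round the entries of $D$ and $B$ toward zero to multiples of $1/\ell$. This changes $e(D,B)$ by $o(1)$, by (2.1) and the uniform continuity of the two convolutions. There are only $\exp(O(\ell L^4))$ rounded pairs. A union bound gives $\sup e(D,B)\le3\delta$ with probability tending to one. Letting $\delta\to0$ slowly completes the proof. ∎
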